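# Proportional Representation without Faithful Individual Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-augmented generation (SAGE) answers a contentious prompt with $k$ simulated viewpoints that should proportionally represent a human population. Kraiczy et al. (2026) show that a small pool of faithful simulations is enough, but simulation error weakens their guarantees however large the pool is. We ask whether knowing about more people can make up for knowing less about each, and we determine the exchange rate up to logarithmic factors in the exponent. Suppose that preferences are linear in $D$ binary traits, and that only $t$ bits are recorded per person before any prompt is known. Under mild conditions on the parameters, $D\,k^{O(D/t)}$ people suffice for constant-factor proportional representation on all prompts at once, with exact quotas and no additive error. Conversely, every survey whose interviews are fixed in advance needs $k^{\tilde\Omega(D/t)}$ people. If a constant angular error is allowed, the exponent drops to $\Theta(\log(D/t))$, which is optimal even among fully adaptive surveys.

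## 1 Introduction

Kraiczy et al. (2026) recently gave social choice foundations for **simulation-augmented generation**. A model holds a pool of simulated individuals, routes each prompt to $k$ of them, and composes its answer from their responses. The aim is proportionality: a like-minded group that makes up an $\ell/k$ share of the population should find its view in $\ell$ responses.

Their analysis has two parts. First, a small random pool of perfect simulations represents the whole population. A group whose preferences lie within angle $\beta$ of a response is served within angle $4\beta$. Second, if simulations miss their humans by an angle $\alpha$, called the *fidelity gap*, then the guarantee worsens by at least $\alpha$. A larger pool does not reduce this term.

Part of the fidelity gap cannot be removed by better language models. A simulation is built from a short record of a person, collected before anyone knows what users will ask. An interview about campus protests may say little about pensions. A designer must therefore choose between *depth*, as in the long interviews of Park et al. (2024), and *breadth*, as in crowdsourced preference data. We study the resulting question: **how much must be known about how many people in order to represent a population on prompts that have not yet been asked?**

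### 1.1 Overview of Approach

**Formalizing partial knowledge.** We keep the factorized rewards of Kraiczy et al. and let each person's preferences be determined by a profile of $D$ binary traits. Each prompt weighs the traits in its own way. A survey stores $t$ bits about each of $n$ random people. We make no assumption about how profiles are distributed, so recorded traits need not predict unrecorded ones.

**Representing groups without reconstructing individuals.** We ask each person about a random subset of traits and fit a synthetic population to the answers. Its members need not resemble any respondent. Nevertheless, an analytic continuation argument shows that it contains a counterpart of every large cohesive group, on every prompt and at every level of cohesion.

**Ruling out better interviews.** We hide a large unanimous group in a way that leaves all low-order statistics unchanged. We then show that no short record, however it is computed, reveals much about high-order statistics on an unknown set of traits.

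### 1.2 Our Contributions

1. **Representation without individual fidelity.** For any fixed ratio $t/D$, polynomially many respondents suffice to remove the additive error entirely (Theorem 1). The guarantee holds for all prompts simultaneously, with exact quotas, and uses $k$ simulator calls per prompt.

2. **Nearly matching lower bounds.** Asking about random traits is close to optimal among all ways of describing a person in $t$ bits (Theorems 4 and 5). The table summarizes the two main regimes; the theorems state the parameter ranges and interpolate between them.

   | Additive angular error | Respondents sufficient | Respondents necessary |
   |---|---|---|
   | None | $D\,k^{O(D/t)}$ | $k^{\Omega((D/t)/\log(D/t))}$, for fixed surveys |
   | A constant | $D\,k^{O(\log(2D/t))}$ | $k^{\Omega(\log(D/t))}$, even for adaptive surveys |

3. **Efficient routing and nonlinear rewards.** The guarantee without additive error is attainable in polynomial time, with a larger constant factor (Theorem 2). The exponent in the second row is unchanged for well-conditioned reward models with bounded-degree interactions between traits (Theorem 3).

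### 1.3 Related Work

**Social choice.** Proportional clustering originates with Chen et al. (2019). We use the Spatial Expanding Approval Rule (SEAR) of Aziz et al. (2024), and our axiom belongs to the family studied by Kellerhals and Peters (2024) and He et al. (2026). Kehne (2026) bounds the number of complete ballots needed for justified representation. Halpern et al. (2023) and Springham et al. (2026) ask each voter only a few questions, but they know the election when they ask. Absorbing estimation error in the gap between the quotas $1/k$ and $1/(k+1)$ is familiar from this literature.

Closest in motivation, Ge et al. (2026) show that two comparisons per voter identify a distribution of linear preferences, and they use its moments to optimize welfare. We study proportionality and the number of respondents it requires.

**Learning from partial records.** In lossy population recovery, one estimates the frequency of each binary string from samples with randomly erased coordinates (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy et al. (2017) and De et al. (2017) determine its sample complexity. Their upper bounds already find *unanimous* groups on a given prompt, and inequality (2) below is due to Polyanskiy et al. We extend the method to groups of arbitrary cohesion under arbitrary weights. Their lower bounds do not apply to routing. They concern only erasures, and a router can spend a seat on a doubtful viewpoint instead of estimating its frequency. The rescaled estimators behind Theorem 3 are standard in learning with missing attributes (Cesa-Bianchi et al., 2011); see *Learning with Erasures* (arXiv:2612.39885) for recent results on margin halfspaces.

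**Communication complexity.** Lemma 1 follows the hypercontractive method of Gavinsky et al. (2007), with random positions and signs as in the pattern matrices of Sherstov (2011). Our hard populations use limited independence from linear codes (Alon et al., 1986) and alternating weights on squares, as in the dual polynomial of Špalek (2008).

## 2 Representation from Partial Profiles

In this section we define the model, give a procedure that represents a population from short records, and then extend it in two directions. Proofs are in Appendix A. Throughout, $k\ge2$, $\log$ has base two, and TV denotes total variation distance.

### 2.1 Profiles, Surveys, and Representation

Let $\mathcal H$ be a population of $n_H$ humans. Human $i$ has a *profile* $u_i\in\{\pm1\}^D$, and $\mu$ is the distribution of the profile of a uniformly random human. The reward of $i$ for response $o$ to prompt $p$ is
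$$r_i(p,o)=\phi(u_i,p)^\top\psi(o),$$
where $\phi$ and $\psi$ are known maps to unit vectors. A simulator $A$ turns any complete profile into a response with $\psi(A(u,p))=\phi(u,p)$. Missing information is thus the only source of error. A simulator that also errs by an angle $\alpha$ on complete profiles would add $\alpha$ to our guarantees.

As in low-rank reward modeling (Bose et al., 2025), we take rewards to be linear in an individual's parameters.

**Assumption 1 (Linear profiles).** For every prompt $p$ there is a matrix $M_p$ such that $\phi(u,p)=M_pu$ for all $u\in\{\pm1\}^D$.

Since $\|M_pu\|=1$ on the whole cube, $M_p^\top M_p$ is diagonal, with entries $w_1,\dots,w_D\ge0$ that sum to one. Hence
$$\sin^2\!\big(\tfrac12\angle(\phi(u,p),\phi(u',p))\big)=\sum_j w_j\,\mathbf 1[u_j\ne u'_j].\tag{1}$$
A prompt therefore specifies how much each trait matters. The *subset prompt* for a nonempty set $I\subseteq[D]$ has $\phi(u,p)=u_I/\sqrt{|I|}$, padded with zeros.

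**Definition 1.** A *survey of depth $t$ and size $n$* draws $n$ humans independently and uniformly. For the $j$-th it stores a record $f_j(u)\in\{0,1\}^t$, where $f_j$ is an arbitrary function of the profile. The survey is *fixed* if $f_1,\dots,f_n$ are chosen in advance, possibly at random. It is *adaptive* if $f_j$ may depend on earlier records. Afterwards a *router* receives the functions, the records and a prompt, and returns a slate of $k$ responses.

Even a fixed survey may tailor its questions to the respondent's own earlier answers. It may also read the whole profile and keep a $t$-bit summary. Slates are indexed collections, so responses may repeat.

**Definition 2.** A slate $Y$ is *$\gamma_\beta$-representative* on $p$ if the following holds for every $\ell\in[k]$, every $\beta\in[0,\pi]$ and every response $o^*$. If $S\subseteq\mathcal H$ has $|S|\ge\ell n_H/k$ and $r_i(p,o^*)\ge\cos\beta$ for all $i\in S$, then at least $\ell$ responses $o\in Y$ satisfy
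$$\min_{i\in S}r_i(p,o)\ge\cos\big(\min\{\pi,\gamma_\beta\}\big).$$

This implies the $\gamma_\beta$-approximate reward PJR+ axiom of Kraiczy et al. for the full population, with no slack in group size. It is stronger in that $o^*$ is arbitrary and every member of $S$ must value each of the $\ell$ responses.

Short records can force a large fidelity gap. Let $\mu$ be uniform and take the subset prompt for $[D]$. A simulation that reads a $t$-bit record chooses among $2^t$ responses. The reward for each is centered and sub-Gaussian with variance proxy $1/D$, so the simulation earns expected reward at most $\sqrt{2t\ln2/D}$. At $t=D/10$, the fidelity gap exceeds $68^\circ$.

### 2.2 From Partial Profiles to Populations

Set
$$\rho=\frac t{2D},\qquad q=\frac2{2k+1},\qquad \eta=\frac1{12k^2}.$$
For a *partial profile* $z\in\{-1,0,1\}^D$, let $W_z(u)$ count the traits $j$ with $z_j\ne0$ and $u_j\ne z_j$. For a distribution $\nu$ on profiles, let $P_z^\nu$ be the law of $\mathrm{Bin}(W_z(u),\rho)$ with $u\sim\nu$. This is the number of disagreements with $z$ that are seen when each trait is revealed with probability $\rho$.

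> **Survey–Fit–Route**
>
> **Input:** depth $t$, survey size $n$, slate size $k$, tolerance $\xi$.
>
> **Output:** for each prompt, a slate of $k$ simulated viewpoints.
>
> 1. **Survey.** For each respondent, select every trait independently with probability $\rho$. Record the selected traits, or record nothing if more than $t$ were selected. Let $\hat P_z$ be the empirical law of the number of recorded disagreements with $z$.
> 2. **Fit.** Find a distribution $\nu$ with $\mathrm{TV}(P_z^\nu,\hat P_z)\le\xi/2$ for every $z$.
> 3. **Build a pool.** Choose a multiset $\mathcal N$ of more than $k$ profiles whose share in every halfspace of $\mathbb R^D$ is within $\eta$ of that of $\nu$.
> 4. **Route and simulate.** Given $p$, run SEAR with price $q|\mathcal N|$ on $(\phi(u,p))_{u\in\mathcal N}$. Query $A$ on the selected profiles.

In SEAR, every pool member starts with one unit of budget, and angular balls grow around all members at the same rate. When the ball of an unselected member holds enough budget to cover the price, that member is selected and the price is collected from the ball. Only Step 4 takes place at inference time.

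For an additive angular error $\theta\in[0,1]$, define
$$\lambda=\max\Big\{\theta,\frac tD\Big\},\qquad \Gamma=\frac1\lambda\log\frac{2\lambda D}t .$$
Then $\Gamma=D/t$ when $\theta=0$, and $\Gamma=\Theta(\log(2D/t))$ when $\theta$ is a positive constant.

**Theorem 1 (Representation from Partial Profiles).** *There is an absolute constant $C$ such that the following holds under Assumption 1. Let $\theta\in[0,1]$, $\delta\in(0,1)$, $C\,\Gamma\log k\le t\le D$, and*
$$n\ge k^{C\Gamma}\big(D+\log(1/\delta)\big).$$
*For a suitable $\xi$, with probability at least $1-\delta$, Survey–Fit–Route returns a $(5\beta+\theta)$-representative slate on every prompt. The pool can be taken to have $O(k^4D)$ members.*

For example, with $t=D/10$ and $\theta=0$, the survey size is polynomial in $k$ and linear in $D$. Every unanimous group with an $\ell/k$ share then receives its exact viewpoint $\ell$ times, although at least nine tenths of every respondent's profile is unknown. Inference takes $\mathrm{poly}(k,D)$ time and $k$ simulator calls, regardless of $n$ and $n_H$.

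### 2.3 Efficient Routing and Nonlinear Rewards

Step 2 is a linear program of size exponential in $D$. It can be avoided by routing directly from the records.

**Theorem 2 (Polynomial-Time Routing).** *Take the survey of Theorem 1 with $\theta=0$. There is a randomized router such that, with probability at least $1-\delta$ over the survey, the following holds for every prompt $p$ and every $\delta'\in(0,1)$. The router makes $k$ simulator calls and returns a $30\beta$-representative slate with probability at least $1-\delta'$. Its running time is polynomial in $n$, $\log(1/\delta')$ and the description length of $M_p$.*

When a constant error is allowed, linearity is not essential.

**Theorem 3 (Nonlinear Rewards).** *Fix an integer $\Delta\ge1$ and $\sigma,\theta\in(0,1]$. In place of Assumption 1, suppose that each prompt has a polynomial map $F_p$ of degree at most $\Delta$ with $\phi(u,p)=F_p(u)/\|F_p(u)\|$ whenever $F_p(u)\ne0$. Suppose that $\|F_p\|\le1$ on the cube and $\|F_p\|\ge\sigma$ on human profiles. There is a constant $C=C(\Delta,\sigma,\theta)$ such that, if $C\log(2D/t)\log k\le t\le D$, then a fixed survey of depth $t$ and size*
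$$n\ge k^{C\log(2D/t)}\big(D^{2\Delta}+\log(1/\delta)\big)$$
*yields $(4\beta+\theta)$-representative slates on all prompts with probability at least $1-\delta$.*

## 3 The Cost of Shallow Surveys

So far we have only asked about random traits. We now show that no choice of questions or summaries does much better. Proofs are in Appendix B.

The lower bounds apply to a weak requirement. Call a slate *$\theta$-covering* if, whenever at least $n_H/k$ humans share one preference embedding, some response lies within angle $\theta$ of it. Definition 2 and $\gamma_\beta$-approximate reward PJR+ each imply this when $\gamma_0\le\theta$, regardless of how $\gamma_\beta$ grows with $\beta$. A survey and router *achieve error $\theta$* if, for each population and each subset prompt, the slate is $\theta$-covering with probability at least $2/3$. The router may use unlimited computation and unlimited simulator calls.

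**Planting a pattern.** Let $P$ be a distribution on $\{\pm1\}^L$, let $I=(I_1,\dots,I_L)$ be distinct traits, and let $z\in\{\pm1\}^L$. Define $P^{I,z}$ by drawing $y\sim P$, setting $u_{I_j}=z_jy_j$, and choosing all other traits uniformly. If $P$ has rational masses, then $P^{I,z}$ is the profile distribution of a finite population.

**Lemma 1 (Short Records Hide High-Order Structure).** *Let $1\le s\le t$ and $Lt\le sD$. Suppose that $P$ and $Q$ give equal expectations to all monomials of degree less than $s$. Then, for every $f:\{\pm1\}^D\to\{0,1\}^t$ and uniformly random $I$ and $z$,*
$$\mathbb E_{I,z}\,\mathrm{TV}\big(f(P^{I,z}),f(Q^{I,z})\big)\le\Big(\frac{4Lt}{sD}\Big)^{s/2}.$$

Planting a linear code gives the first lower bound. It applies to any positive reward guarantee for unanimous groups.

**Theorem 4 (Adaptive Surveys).** *For every $\theta\in[0,\pi/2)$ there is $c>0$ such that, if $\log k\le t\le cD$, every adaptive survey of depth $t$ that achieves error $\theta$ has*
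$$n\ge\tfrac13\,k^{c\log(D/t)}.$$

For smaller errors we need populations that agree to a much higher order. We obtain them from a diffuse background, part of which can be exchanged for a unanimous group at any one of many more than $k$ nearby viewpoints.

**Theorem 5 (Fixed Surveys).** *There is an absolute constant $c>0$ such that the following holds. Let $\theta\in[0,1]$, $\Gamma\log k\le t\le cD$ and $\lambda\ge k^{-c}$. Every fixed survey of depth $t$ that achieves error $\theta$ has*
$$n\ge\tfrac13\,k^{c\,\Gamma/\log^{3/2}(2/\lambda)}.$$
*For $\theta=0$, the bound improves to $n\ge\frac13\,k^{c(D/t)/\log(2D/t)}$.*

Thus the exponent $\Gamma$ of Theorem 1 is optimal up to a constant factor for constant $\theta$. For fixed surveys it is optimal up to a factor polylogarithmic in $\Gamma$ throughout the range of Theorem 5.

## 4 Discussion

Faithful simulations of individuals are not necessary for proportional representation. A synthetic pool fitted to short records can serve every prompt with no additive error. Breadth is nevertheless a costly substitute for depth. Without additive error, the size of a fixed survey must grow almost exponentially in $D/t$.

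**Limitations.** We assume that the map from profiles to preferences is known and that respondents are sampled uniformly. Our constants are large, so the results describe scaling and do not recommend sample sizes. A logarithmic gap in the exponent remains at $\theta=0$, and our bounds there require $t$ to be at least of order $\sqrt{D\log k}$.

**Future work.** Theorem 5 does not cover surveys that redesign their interviews in light of earlier respondents. For these, the exponent at $\theta=0$ lies between $\Omega(\log(D/t))$ and $O(D/t)$, and we do not know where.

**Broader impacts.** A synthetic profile stands for a group and should not be presented as the voice of a real respondent. The lower bounds also show that a pool can match every low-order survey statistic and still omit a group that is entitled to a seat.

## A Proofs Omitted from Section 2

For a prompt $p$ and a unit vector $v$, the *cap* $K(v,\beta)$ is the set of profiles $u$ with $\angle(\phi(u,p),v)\le\beta$. We use the following standard fact (Li et al., 2001). For any distribution and any set system of VC dimension $h$, some multiset of $O(h/\eta^2)$ points matches the distribution within $\eta$ on every set. Halfspaces have VC dimension $D+1$, which gives the pool size in Theorem 1.

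### A.1 Proof of Theorem 1

We first analyze routing within the pool.

**Lemma 2.** *Step 4 selects exactly $k$ profiles. If a share of at least $\ell q$ of the pool lies in $K(v,\beta')$, then at least $\ell$ selected profiles lie in $K(v,3\beta')$.*

*Proof.* Measure budgets as shares of the total. At radius $\pi$ every ball contains the whole pool. Since $kq\le1<(k+1)q$ and $|\mathcal N|>k$, exactly $k$ profiles are selected.

Let $T$ consist of the pool members in $K(v,\beta')$, so $|T|\ge\ell q(k+1)\ge\ell$. If all of them are selected, we are done. Otherwise the ball of radius $2\beta'$ around an unselected member of $T$ contains $T$. After all selections at radii up to $2\beta'$, the group $T$ therefore holds less than $q$. It has spent more than $(\ell-1)q$, so it has contributed to at least $\ell$ selected profiles. Each lies within $2\beta'$ of a member of $T$, and hence within $3\beta'$ of $v$. ∎

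Next we pass from recorded disagreements to true ones. Let $\mathbb D_a=\{x\in\mathbb C:|x-a|\le a\}$. If $g$ is a polynomial with $|g|\le1$ on $\mathbb D_1$ and $0<a\le1/2$, then
$$|g(1)|\le\Big(\max_{\mathbb D_a}|g|\Big)^{a}.\tag{2}$$
Indeed, a nonzero $x$ lies in $\mathbb D_a$ exactly when $\operatorname{Re}(1/x)\ge1/(2a)$. Apply Hadamard's three-lines theorem to $\omega\mapsto g(1/\omega)$ on the strip $1/2\le\operatorname{Re}\omega\le1/(2a)$. At $\omega=1$ it gives the exponent $a/(1-a)\ge a$, and the maximum in (2) is at most one.

**Lemma 3.** *Suppose that $\mathrm{TV}(P_{z'}^\mu,P_{z'}^\nu)\le\xi\le1$ for all partial profiles $z'$. Let $h(u)=\sum_jb_j\mathbf 1[u_j\ne z_j]$, where $z\in\{\pm1\}^D$, $b_j\ge0$ and $\sum_jb_j\le1$. For every $\kappa\ge0$,*
$$\big|\mathbb E_\mu e^{-\kappa h}-\mathbb E_\nu e^{-\kappa h}\big|\le2\,\xi^{1/(4\Gamma)}e^{2\kappa\theta^2}.$$

*Proof.* For a partial profile $z'$, put $g_{z'}(x)=\frac12(\mathbb E_\mu-\mathbb E_\nu)(1-x)^{W_{z'}(u)}$. Then $|g_{z'}|\le1$ on $\mathbb D_1$. We have $(1-x)^W=\mathbb E\,(1-x/\rho)^{\mathrm{Bin}(W,\rho)}$, and $|1-x/\rho|\le1$ on $\mathbb D_\rho$. Hence $|g_{z'}|\le\xi$ on $\mathbb D_\rho$.

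Form a random $z'$ by keeping each $z_j$ independently with probability $\pi_j=1-e^{-\kappa b_j}$ and setting it to zero otherwise. The polynomial
$$g(x)=\mathbb E_{z'}\,g_{z'}(x)=\tfrac12(\mathbb E_\mu-\mathbb E_\nu)\prod_{j:\,u_j\ne z_j}(1-\pi_jx)$$
obeys the same two bounds. It also satisfies $|g(x)|\le e^{\kappa|x|}$ everywhere, because $\sum_j\pi_j\le\kappa$. The quantity to be bounded is $2|g(1)|$.

If $\theta\le t/D$, then $\rho=1/(2\Gamma)$, and (2) with $a=\rho$ proves the claim.

Otherwise set $a=\theta/2\in[\rho,1/2]$. Apply Hadamard's three-circles theorem with center $\rho$ and radii $\rho$, $2a$ and $4a$. The middle disc contains $\mathbb D_a$, and $|x|\le5a$ on the outer circle. Therefore
$$\max_{\mathbb D_a}|g|\le\xi^{1/\log(4a/\rho)}e^{5\kappa a}.$$
Now use (2), together with $5a^2\le2\theta^2$ and
$$\frac a{\log(4a/\rho)}=\frac\theta{2\log(4\theta D/t)}\ge\frac1{4\Gamma}.\qquad∎$$

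Fix
$$s=\lceil100\ln(1/\eta)\rceil,\qquad \zeta=\eta e^{-130s},\qquad \xi=(\zeta/2)^{4\Gamma}.$$
Then $1/\zeta=k^{O(1)}$ and $1/\xi=k^{O(\Gamma)}$.

**Lemma 4.** *Suppose that $\mathrm{TV}(P_z^\mu,P_z^\nu)\le\xi$ for all partial profiles $z$. For every prompt, every unit vector $v$ and every $\beta\ge0$ with $\beta':=(4\beta+\theta)/3\le\pi/3$,*
$$\nu(K(v,\beta'))\ge\mu(K(v,\beta))-3\eta.$$

*Proof.* Define the polynomial
$$\Pi(y)=\Pr\big[\mathrm{Bin}(s,y)\ge s(e^{-1}+e^{-3/2})/2\big].$$
It has degree at most $s$, and the absolute values of its coefficients sum to at most $\sum_j\binom sj2^{s-j}=3^s$. Since $(e^{-1}-e^{-3/2})^2/2>1/100$, Hoeffding's inequality gives, for $h\ge0$ and $r>0$,
$$\mathbf 1[h\le r]-\eta\le\Pi(e^{-h/r})\le\mathbf 1[h\le3r/2]+\eta.\tag{3}$$

Let $h$ be as in Lemma 3, and let $r>0$ satisfy $r\ge\theta^2/64$. Apply that lemma with $\kappa=j/r$ for $0\le j\le s$. The expectations of $\Pi(e^{-h/r})$ under $\mu$ and $\nu$ then differ by at most $3^s\zeta e^{128s}\le\eta$. By (3),
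$$\nu(h\le3r/2)\ge\mu(h\le r)-3\eta.\tag{4}$$
If $\theta=0$, this extends to $r=0$, because $h$ takes finitely many values.

Now write $(M_p^\top v)_j=b_jz_j$ with $b_j\ge0$ and $z_j\in\{\pm1\}$. Then $\sum_jb_j=v^\top M_pz\le1$. With $h_0=(1-\sum_jb_j)/2\ge0$, we have
$$\sin^2\!\big(\tfrac12\angle(\phi(u,p),v)\big)=\tfrac12(1-v^\top M_pu)=h_0+h(u).$$
We may assume that $K(v,\beta)$ is nonempty, so $h_0\le\sin^2(\beta/2)$. Take $r=\sin^2(\beta/2)-h_0+\theta^2/64$. Then $K(v,\beta)\subseteq\{h\le r\}$. Moreover, $h\le3r/2$ implies
$$h_0+h\le\frac32\Big(\frac\beta2+\frac\theta8\Big)^2\le\frac{16}{\pi^2}\Big(\frac\beta2+\frac\theta8\Big)^2=\Big(\frac3\pi\cdot\frac{\beta'}2\Big)^2\le\sin^2\frac{\beta'}2.$$
The last step uses $\sin x\ge3x/\pi$ on $[0,\pi/6]$. The lemma follows from (4). ∎

*Proof of Theorem 1.* By the Chernoff bound, Step 1 selects more than $t$ traits with probability at most $e^{-t/6}$. This is at most $\xi/4$ when $C$ is large. So the law of the recorded disagreement count is within $\xi/4$ of $P_z^\mu$.

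Apply Hoeffding's inequality to each of the $3^D$ partial profiles and each subset of $\{0,\dots,D\}$. Except with probability $3^D2^{D+1}e^{-n\xi^2/8}\le\delta$, we obtain
$$\mathrm{TV}(\hat P_z,P_z^\mu)\le\xi/2\quad\text{for all }z.\tag{5}$$
This event does not involve a prompt. When it occurs, $\mu$ is feasible in Step 2, and every feasible $\nu$ satisfies the hypothesis of Lemma 4.

Fix $p,\ell,\beta,o^*$ and $S$ as in Definition 2, and put $v=\psi(o^*)$. We may assume that $5\beta+\theta<\pi$, so $\beta'=(4\beta+\theta)/3<\pi/3$. Caps are halfspaces in $u$. By Lemma 4 and Step 3, the share of the pool in $K(v,\beta')$ is at least
$$\frac\ell k-4\eta\ge\ell q,\tag{6}$$
since $1/k-q=1/(k(2k+1))\ge4\eta$. Lemma 2 gives $\ell$ responses within angle $3\beta'$ of $v$. Each is within $3\beta'+\beta=5\beta+\theta$ of every member of $S$. ∎

### A.2 Proof of Theorem 2

Assume (5). Let $h(u,u')$ be the pseudometric on the right side of (1), and let $B(x,r)$ denote its closed balls. The router uses the scales
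$$\mathcal R=\{2^iw_j:\ w_j>0,\ -7\le i\le\lceil\log D\rceil\}.$$
Sampling probabilities below need only be computed to polynomially many bits.

**Estimating masses.** Given a partial profile $z$, solve a linear program for the law of an integer $W\in\{0,\dots,D\}$ such that the law of $\mathrm{Bin}(W,\rho)$ is within $\xi/2$ of $\hat P_z$. It is feasible by (5). As in Lemma 3, the polynomial $\frac12\big(\mathbb E_\mu(1-x)^{W_z}-\mathbb E(1-x)^W\big)$ is bounded by one on $\mathbb D_1$ and by $\xi$ on $\mathbb D_\rho$. By (2), $\Pr[W=0]$ estimates $\mu(W_z=0)$ within $2\xi^\rho\le\zeta$. Note that $\zeta\le1/(20k^2)$.

Averaging these estimates over polynomially many random partial profiles, drawn as in Lemma 3, estimates $\mathbb E_\mu e^{-\kappa h(u,x)}$ within $2\zeta$ with high probability. By (3) and $2\zeta3^s\le\eta$, we can therefore compute numbers $\hat m(x,r)$ with
$$\mu(B(x,r))-2\eta\le\hat m(x,r)\le\mu(B(x,3r/2))+2\eta.$$
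We take enough repetitions that all such estimates used below are valid with probability $1-\delta'/2$.

**Listing candidates.** This step combines coordinate sampling (Indyk and Motwani, 1998) with the pruning of Dvir et al. (2012). For $r\in\mathcal R$, draw a set $J$ that contains each trait $j$ independently with probability $1-k^{-w_j/r}$. Build assignments to $J$ one trait at a time, discarding those of estimated mass below $1/(4k^2)$. At most $5k^2$ assignments survive each stage, and these include all assignments of mass at least $1/(3k^2)$. Complete each final survivor to a profile by giving every other trait the value whose estimated joint mass with the survivor is larger. Add these profiles to a list.

Suppose that $\mu(B(y,r))\ge1/k$, and define
$$Z=\mathbb E_\mu\big[\mathbf 1[u_J=y_J]\,(3-h(u,y)/r)\big]\le3.$$
We have $\Pr_J[u_J=y_J]=k^{-h(u,y)/r}$, and $(x-3)k^{-x}\le k^{-3}$ for $x\ge3$. Hence $\mathbb E_JZ\ge2k^{-2}-k^{-3}\ge\frac32k^{-2}$. It follows that $Z\ge k^{-2}$ with probability at least $1/(6k^2)$.

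In that case the event $u_J=y_J$ has mass at least $1/(3k^2)$, and conditionally on it $\mathbb E\,h(u,y)\le3r$. Each trait value of the completion $x$ has conditional probability at least $1/3$. Thus $\mathbf 1[x_j\ne y_j]\le3\Pr[u_j\ne y_j\mid u_J=y_J]$ for all $j$, which gives $h(x,y)\le9r$.

Repeat the draw $O(k^2(D+\log(1/\delta')))$ times per scale. By a union bound, with probability $1-\delta'/2$ every such pair $(y,r)$ has a listed profile within $9r$ of $y$.

**Selecting the slate.** We use a greedy rule in the spirit of Brill and Peters (2023). Process $r\in\mathcal R$ in increasing order. For a listed $x$, let $N$ be the current number of selected profiles in $B(x,30r)$, counted with multiplicity. While some listed $x$ has $\hat m(x,10r)\ge(N+1)/k-2\eta$, select a copy of it.

At such a moment $\mu(B(x,15r))\ge(N+1)q$, by (6). Charge the selection to mass $q$ in this ball that has not been charged before. This is possible because every earlier selection whose charged ball meets $B(x,15r)$ lies in $B(x,30r)$. Hence at most $\lfloor1/q\rfloor=k$ selections occur. Fill any remaining seats arbitrarily and query $A$.

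Let $S$ be a group as in Definition 2, with $\beta<\pi/30$. Its $h$-diameter $r_0$ is at most $\sin^2\beta$. If $r_0>0$, it is a sum of at most $D$ weights, so some $r\in\mathcal R$ satisfies $r_0\le r\le2r_0$. If $r_0=0$, take the smallest scale.

In both cases some listed $x$ has all profiles of $S$ in $B(x,10r)$. After scale $r$ is processed, at least $\ell$ selected profiles lie in $B(x,30r)$, and so within $40r$ of every member of $S$. If $r_0=0$, then $40r$ is below every positive weight, so this distance is zero. Otherwise (1) bounds the angle by $\pi\sqrt{80}\,\sin\beta<30\beta$. ∎

### A.3 Proof of Theorem 3

Implicit constants may depend on $\Delta,\sigma,\theta$. Let $\tau>0$ be a small constant, fixed below, and now let $s=\lceil\tau^{-2}\ln(4/\eta)\rceil$.

Polynomials of degree at most $2\Delta$ on the cube form a space of dimension $O(D^{2\Delta})$. Those with values in $[0,1]$ therefore contain a $\tau$-net $\mathcal F$ in the supremum norm with $\log|\mathcal F|=O(D^{2\Delta})$. Our tests are the functions $G=f^ig^j$ with $f,g\in\mathcal F$ and $0\le i,j\le s$, written as multilinear polynomials.

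**Estimating the tests.** Use the survey of Step 1, and let $\tilde u$ be a record with zeros at unrecorded traits. Without the limit of $t$ traits, multilinearity would make $G(\tilde u/\rho)$ an unbiased estimate of $\mathbb E_\mu G$. The polynomial $x\mapsto G(x\tilde u)$ has degree at most $4\Delta s$ and is bounded by one on $[-1,1]$. By the extremal property of Chebyshev polynomials,
$$|G(\tilde u/\rho)|\le(2/\rho)^{4\Delta s}=k^{O(\log(2D/t))}.$$
The limit of $t$ traits adds a bias of at most $2e^{-t/6}$ times this bound. For large $C$, Hoeffding's inequality shows that, with probability $1-\delta$, all tests are estimated within $\eta9^{-s}/2$. Choose any $\nu$ that matches the estimates within this tolerance. Then $\mu$ and $\nu$ agree within $\eta9^{-s}$ on every test.

**Transferring caps.** Fix $p$, a unit vector $v$, and $\beta$ with $4\beta+\theta<\pi$. Put
$$\Phi(u)=\Big(\tfrac12\big(1+v^\top F_p(u)\big),\ \|F_p(u)\|^2\Big),$$
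and choose $f,g\in\mathcal F$ within $\tau$ of its two coordinates. Let $\Omega$ be the image under $\Phi$ of the human profiles in $K(v,\beta)$. Distances in the plane are in the maximum norm.

Let $\Pi_2(x,y)$ be the probability that $(\mathrm{Bin}(s,x),\mathrm{Bin}(s,y))/s$, with independent coordinates, lies within $2\tau$ of $\Omega$. The absolute values of its coefficients sum to at most $9^s$. By Hoeffding's inequality, $\Pi_2(f(u),g(u))$ is at least $1-\eta$ if $\Phi(u)\in\Omega$, and at most $\eta$ if $\Phi(u)$ is farther than $4\tau$ from $\Omega$. Hence
$$\nu\big(\mathrm{dist}(\Phi(u),\Omega)\le4\tau\big)\ge\mu(K(v,\beta))-3\eta.$$

If $\Phi(u)=(x,y)$ with $y>0$, the angle between $\phi(u,p)$ and $v$ is $\arccos((2x-1)/\sqrt y)$. This function is uniformly continuous on the compact set where $(2x-1)^2\le y$ and $\sigma^2/2\le y\le1$. For small enough $\tau\le\sigma^2/8$, every profile counted on the left thus has $F_p(u)\ne0$ and lies in $K(v,\beta')$, where $\beta'=\beta+\theta/3$.

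The profiles with these two properties are those with $v^\top F_p>0$ and $(v^\top F_p)^2\ge\cos^2\beta'\,\|F_p\|^2$. Intersections of two polynomial threshold sets of degree at most $2\Delta$ have VC dimension $O(D^{2\Delta})$. Build a pool that matches $\nu$ within $\eta$ on all such sets, and route as in Step 4. Inequality (6) and Lemma 2 give the angle $3\beta'+\beta=4\beta+\theta$. ∎

## B Proofs Omitted from Section 3

For a vector $y$ and an index set $S$, write $y^S=\prod_{j\in S}y_j$.

### B.1 Proof of Lemma 1

Let $u$ be uniform on the cube. For each record $x$ that can occur, put $\pi_x=\Pr[f(u)=x]$ and $b_x(T)=\mathbb E[u^T\mid f(u)=x]$. Define
$$V_j=\sum_x\pi_x\sum_{|T|=j}b_x(T)^2.$$

The density of $P^{I,z}$ with respect to the uniform distribution is $\sum_{S\subseteq[L]}\mathbb E_P[y^S]\,z^Su^{I(S)}$, where $I(S)=\{I_j:j\in S\}$. Put $d_S=\frac12(\mathbb E_P-\mathbb E_Q)y^S\in[-1,1]$. The distance in the lemma then equals
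$$\sum_x\pi_x\Big|\sum_{|S|\ge s}d_S\,z^S\,b_x(I(S))\Big|.$$
The functions $z^S$ are orthonormal, and $I(S)$ is a uniformly random set of size $|S|$. Jensen's inequality gives
$$\big(\mathbb E_{I,z}\mathrm{TV}\big)^2\le\sum_{j=s}^L\frac{\binom Lj}{\binom Dj}V_j\le\sum_{j\ge s}\Big(\frac LD\Big)^jV_j.\tag{7}$$

The hypercontractive inequality states that $\sum_T\tau^{|T|}\hat F(T)^2\le\|F\|_{1+\tau}^2$ for every real function $F$ on the cube and every $\tau\in[0,1]$ (O'Donnell, 2014, Chapter 9). For the indicator of $f^{-1}(x)$, it reads $\sum_T\tau^{|T|}b_x(T)^2\le\pi_x^{-2\tau/(1+\tau)}$. There are at most $2^t$ records, so by concavity
$$\sum_j\tau^jV_j\le\sum_x\pi_x^{1-2\tau/(1+\tau)}\le4^{t\tau}.$$
Take $\tau=s/t$. Since $L/(\tau D)\le1$, the right side of (7) is at most $(L/(\tau D))^s4^s$. ∎

### B.2 Proof of Theorem 4

We use a standard construction from coding theory.

**Lemma 5.** *For every integer $R\ge2$ there is $c_R\in(0,1)$ with the following property. For every $m\ge1$, some distribution on $\{\pm1\}^{Rm}$ with rational masses gives the all-ones vector probability at least $2^{-m}$, and gives expectation zero to every nonconstant monomial of degree less than $\lceil c_Rm\rceil$.*

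*Proof.* Choose $c_R$ with $R\,H(c_R/R)<1$, where $H$ is binary entropy. Pick $v_1,\dots,v_{Rm}\in\mathbb F_2^m$ in turn, so that none is a sum of at most $c_Rm$ earlier ones, the empty sum included. Each step excludes at most $2^{RmH(c_R/R)}<2^m$ vectors. Set $y_j=(-1)^{\langle v_j,x\rangle}$ for uniform $x\in\mathbb F_2^m$. ∎

Let $m=\lfloor\log k\rfloor$, $R=\lceil6/\cos^2\theta\rceil$, $L=Rm$ and $s=\lceil c_Rm\rceil\le t$. Let $P$ be the distribution of Lemma 5, and let $Q$ be uniform. For small enough $c$ we have $4Lt/(sD)\le\sqrt{t/D}$. Draw $I$ and $z$ uniformly. After the survey, present the subset prompt for $I$. Say that the slate *hits* if it has a response within angle $\theta$ of the embedding of the profiles with $u_I=z$.

Under $P^{I,z}$ these profiles have mass at least $2^{-m}\ge1/k$. So the slate hits with probability at least $2/3$.

The distribution $Q^{I,z}$ is uniform on the cube, so under it the slate is independent of $z$ given $I$. By Hoeffding's inequality, it hits with probability at most $k\,e^{-L\cos^2\theta/2}\le4^me^{-3m}<1/3$.

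Switch the respondents from one population to the other one at a time. This bounds the difference in hitting probabilities by
$$\sum_{j=1}^n\mathbb E\,\mathrm{TV}\big(f_j(P^{I,z}),f_j(Q^{I,z})\big),$$
where $f_j$ is chosen after $j-1$ records from the uniform population. Such an $f_j$ is independent of $(I,z)$. Lemma 1 now gives $1/3\le n(t/D)^{s/4}$. Since $s\ge\frac12c_R\log k$, the theorem follows. ∎

### B.3 Proof of Theorem 5

In this proof we identify $\{0,1\}$ with $\{\pm1\}$, which preserves degrees of polynomials. We write $e_j$ for the $j$-th unit vector.

**Lemma 6.** *Let $a\ge1$ be an integer and $b=10a^2+1$. There are a distribution $Q_0$ on $\{0,1\}^b$ with rational masses and functions $\chi_1,\dots,\chi_b$ with values in $\{-1,0,1\}$ such that, for every $j$:*

1. *$Q_0(e_j)\ge3/(4b)$ and $\chi_j(e_j)=1$;*
2. *$\mathbb E_{Q_0}[\chi_j(y)\,y^S]=0$ whenever $|S|<a$.*

*Proof.* Let $\omega_0=1$, and let $\omega_i=2\binom{2a}{a+i}/\binom{2a}a\le2$ for $1\le i\le a$. Put
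$$Z=\sum_{i=0}^a\frac{\omega_i}{10i^2+1}\le1+\frac{\pi^2}{30}<\frac43.$$
To sample from $Q_0$, choose $i$ with probability $\omega_i/(Z(10i^2+1))$. Then choose a uniformly random vector with $10i^2+1$ ones. On such vectors set $\chi_j(y)=(-1)^iy_j$, and set $\chi_j=0$ elsewhere. The case $i=0$ gives the first property.

For the second, let $d=|S\setminus\{j\}|<a$. Given $i$, the probability that $y_jy^S=1$ is $\frac{10i^2+1}b\binom{10i^2}d\big/\binom{b-1}d$. So the expectation is a constant multiple of
$$\sum_{i=0}^a(-1)^i\omega_i\binom{10i^2}d=\binom{2a}a^{-1}\sum_{i=-a}^a(-1)^i\binom{2a}{a+i}\binom{10i^2}d.$$
Up to sign, the last sum is a finite difference of order $2a$ of a polynomial in $i$ of degree $2d<2a$. It therefore vanishes. ∎

**Parameters.** Let $c_4$ be the constant of Lemma 5 for $R=4$, and put $c_0=c_4/704$. Define
$$a=\Big\lfloor\frac{c_0}{\lambda\sqrt{\log(2/\lambda)}}\Big\rfloor\ \text{ if }\theta>0,\qquad a=\Big\lfloor\frac{c_0}\lambda\Big\rfloor\ \text{ if }\theta=0.$$
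If $a=0$, then $\lambda$ is bounded below by an absolute constant and $\Gamma=O(\log(D/t))$. Theorem 4, applied with error $1$, then proves the claim. So assume that $a\ge1$.

Put $b=10a^2+1$, so that $b\le\lambda^{-2}\le k^{2c}$. Let $m$ be the largest multiple of four with $b^m\le k$. For $c\le1/32$ we have $m\ge16$ and $m=\Omega(\log k/\log(2/\lambda))$.

Let $g\ge0$ be the largest integer with $2^g(4b/5)^m\le k$. Since $k<b^{m+4}$, we have $g\le4\log b+m\le mb$. Finally, set
$$L=mb+g\le2mb,\qquad r=\lceil c_4m/4\rceil,\qquad s=ra.$$
Then $s\le a\log k\le\Gamma\log k\le t$. Using $b\le11a^2$ and $a\le c_0/\lambda$, we also get
$$\frac{4Lt}{sD}\le\frac{352\,a}{c_4}\cdot\frac tD\le\frac t{2\lambda D}\le\frac12.\tag{8}$$

**The populations.** Let $Q$ consist of $m$ independent blocks $y^{(1)},\dots,y^{(m)}$ drawn from $Q_0$, followed by $g$ uniform bits. Let $\varepsilon\in\{\pm1\}^m$ have the distribution of Lemma 5 with parameters $4$ and $m/4$. For $J=(j_1,\dots,j_m)\in[b]^m$, define $P_J$ by its density with respect to $Q$:
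$$\mathbb E_\varepsilon\prod_{l=1}^m\big(1+\varepsilon_l\chi_{j_l}(y^{(l)})\big)=1+\sum_{T\subseteq[m],\,|T|\ge r}\mathbb E[\varepsilon^T]\prod_{l\in T}\chi_{j_l}(y^{(l)}).$$
The left side is nonnegative. For each $T$ on the right, a monomial of degree less than $s=ra$ has degree less than $a$ in some block $l\in T$. By Lemma 6 and independence of the blocks, that term contributes nothing to its expectation. Thus $P_J$ is a probability distribution, and it agrees with $Q$ on all monomials of degree less than $s$.

A *target* is a vector $(e_{j_1},\dots,e_{j_m},x)$ with $J\in[b]^m$ and $x\in\{0,1\}^g$. There are $2^gb^m$ targets. Under $P_J$, each target with index $J$ has mass at least
$$2^{-m/4}\cdot2^m\Big(\frac3{4b}\Big)^m2^{-g}\ge2^{-g}\Big(\frac5{4b}\Big)^m\ge\frac1k.$$

**The two experiments.** Draw $I$, $z$ and a target $(J,x)$ independently and uniformly, and present the subset prompt for $I$. Say that the slate *hits* if it has a response within angle $\theta$ of the embedding of the planted target. Under $P_J^{I,z}$, this has probability at least $2/3$.

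Under $Q^{I,z}$, the slate is independent of the target given $I$ and $z$. We bound the number of targets that one response can hit. If $\theta=0$, it is at most one. Otherwise, two targets hit by the same response are within angle $2\theta$ of each other. By (1), they differ in at most $\lambda^2L$ positions. The number of such targets is thus at most
$$(e/\lambda^2)^{\lambda^2L}\le e^{44c_0^2m}\le e^{m/10},$$
where we used $L\le22ma^2$ and $\ln(e/\lambda^2)\le2\log(2/\lambda)$. The maximality of $g$ gives $k<2^{g+1}(4b/5)^m$. So the slate hits with probability at most
$$\frac{k\,e^{m/10}}{2^gb^m}\le2\Big(\frac45e^{1/10}\Big)^m<\frac13.$$

In a fixed survey, the functions $f_j$ are independent of $(I,z,J)$, and the records are independent once all of these are given. Lemma 1 and (8) therefore imply
$$\frac13\le n\Big(\frac t{2\lambda D}\Big)^{s/2}.$$
Finally, $s=\Omega(a\log k/\log(2/\lambda))$. Substituting the two choices of $a$ gives the two bounds of the theorem. ∎
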